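\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,tcolorbox}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\DeclareMathOperator{\erf}{erf}

\title{A Random-Horizon Analysis of the Symmetric Two-Armed Bernoulli Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This work concerns the two-armed Bernoulli bandit whose success probabilities add up to one. Kobzar and Kohn approximated its minimax regret and pseudoregret by explicit solutions of heat equations, and deduced the leading order terms for every rate at which the gap can vanish. We give a short, self-contained proof of their results. It rests on an identity: when the time horizon in their formulas is replaced by a gamma random variable, the averaged formulas give the discrete regret exactly. The identity follows from a race between two Poisson processes, and a single Taylor estimate in one variable removes the randomization. The resulting error bounds are explicit and smaller than the original ones. In particular, they tend to zero in all three scaling regimes for the gap.
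\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In a \emph{two-armed bandit}, a \emph{player} repeatedly draws a reward from one of two distributions (\emph{arms}) and sees only what she draws. Her \emph{regret} measures how far she falls behind the arm that turns out to be better. We study the symmetric Bernoulli case, with rewards scaled to be $\pm1$ as in the main results of \cite{KK}.\footnote{For rewards in $\{0,1\}$, all regrets below should be halved.} Fix a horizon $T\geq1$ and a \emph{gap} parameter $\eps\in(0,1)$. For $j\in\{1,2\}$, let $a(j)$ be the model in which all rewards $g_{i,n}\in\{-1,1\}$ are independent, those of the \emph{safe} arm $j$ have mean $\eps$, and those of the other, \emph{risky}, arm have mean $-\eps$.

\begin{tcolorbox}
\emph{The game.} The index $j$ is hidden from the player. For $n=1,\dots,T$:
\begin{enumerate}
\item She picks an arm $I_n\in\{1,2\}$, using her past observations and a random seed $\omega$ that is independent of the rewards.
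\item She collects and observes $g_{I_n,n}$.
\end{enumerate}
\end{tcolorbox}

The \emph{regret} and \emph{pseudoregret} of a strategy $p$ are
\[
R_T(p,a(j))=\E\Big[\max_{i}\sum_{n=1}^T g_{i,n}-\sum_{n=1}^T g_{I_n,n}\Big],
\qquad
\bar R_T(p,a(j))=\E\sum_{n=1}^T\big(g_{j,n}-g_{I_n,n}\big).
\]
We denote their minimax values, $\min_p\max_j$, by $R_T^*$ and $\bar R_T^*$.

Reference \cite{feldman} showed that a myopic strategy is Bayes optimal when the two distributions are known but their assignment to the arms is not. For the symmetric Bernoulli problem, reference \cite{bather} found the leading order Bayesian pseudoregret when $\eps$ is of order $T^{-1/2}$. The work closest to ours is that of Kobzar and Kohn \cite{KK}. They proved that the myopic player is minimax optimal, and their main result determines $R_T^*$ and $\bar R_T^*$ up to an $O(1)$ error. This yields the leading order terms however fast or slowly $\eps$ tends to zero.

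To our knowledge, the proof in \cite{KK} is the only one available. It obtains optimality by modifying a strategy one period at a time and pairing histories. It then compares the value function, which depends on time and three state variables, with a solution of a heat equation by backward induction. This requires derivative bounds up to fourth order, separate arguments for the last period and for the line where the player switches arms, and a second pass with modified parameters to reach large gaps.

Our proof consists of three steps.
\begin{enumerate}
\item The player's information is a biased random walk whose law she cannot influence. This gives the optimality of the myopic player and expresses both regrets through the walk (Lemma~\ref{lem:myopic}).
\item The two statistics of the walk that enter these expressions are \emph{equal} to the same statistics of a Brownian motion with drift at an independent gamma time (Lemma~\ref{lem:race}).
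\item Replacing the gamma time by its mean costs a second order Taylor remainder (Theorem~\ref{thm:main}).
\end{enumerate}
Because the second step is exact, we need neither a consistency analysis of a difference scheme nor any form of the central limit theorem. The errors we obtain are $O(\eps+T^{-1/2})$ for the regret and $O(\eps)$ for the pseudoregret.

The ingredients are classical. The first step combines the symmetry used in \cite{bather,KK} with the principle that a Bayes rule of constant risk is minimax \cite{ferguson}. The second starts from the fact that a Brownian motion with drift at a gamma time is distributed as a difference of two gamma variables \cite{MCC,FGS}, and the race between two Poisson processes is a textbook form of the problem of points. An equivalent of our identity \eqref{eq:race1} is familiar as an error probability for fading channels \cite[Chapter 14]{proakis}. Replacing a fixed horizon by a gamma time was used for option pricing in \cite{carr}. Our contribution is to observe that these devices connect the bandit problem exactly to the functions found in \cite{KK}. None of the cited results is assumed below.

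After fixing notation, we state the results in Section~\ref{sec:main}, compare them with the bounds of \cite{KK} in Section~\ref{sec:existing}, and conclude in Section~\ref{sec:conclusion}. The proofs are in the appendices.

\section{Notation}

We write $y^\pm=\max(\pm y,0)$ and $\kappa=1-\eps^2$. The random walk $S_n$ starts at $0$ and has independent $\pm1$ steps of mean $\eps$, hence of variance $\kappa$. We set
\[
e_n=\Prob(S_n<0)+\tfrac12\Prob(S_n=0).
\]
Let $Z$ be a standard normal variable, with density $\phi$ and tail $Q(x)=\Prob(Z>x)$. For real $t\ge0$, define
\[
W_t=\eps t+\sqrt{\kappa t}\,Z,\qquad z=z(t)=\eps\sqrt{t/\kappa},\qquad m(t)=\E W_t^-.
\]
Thus $W_t$ has the law at time $t$ of a Brownian motion with drift, and $\Prob(W_t<0)=Q(z)$.

Finally, $\tau_1<\tau_2<\cdots$ are the arrival times of a Poisson process of rate $1/2$, independent of $Z$, and $\tau_0=0$. For $k\geq1$, the time $\tau_k$ has a gamma distribution with mean $2k$ and variance $4k$.

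\section{Main results}
\label{sec:main}

\subsection{Optimality of the myopic player}

Let $X_n=g_{1,n}$ if $I_n=1$, and $X_n=-g_{2,n}$ if $I_n=2$. We regard $X_n=1$ as a vote for arm 1 and $X_n=-1$ as a vote for arm 2.

\begin{tcolorbox}
\emph{The myopic player $p^m$.} In period $n+1$, pick arm 1 if $X_1+\dots+X_n>0$, pick arm 2 if this sum is negative, and toss a fair coin if it is zero.
\end{tcolorbox}

The following lemma is proved in Appendix~\ref{app:myopic}.

\begin{lemma}
\label{lem:myopic}
The player $p^m$ is minimax optimal for both regret and pseudoregret, and neither of her regrets depends on $j$. Moreover,
\begin{equation}
\label{eq:walk}
\bar R_T^*=2\eps\sum_{n=0}^{T-1}e_n,\qquad R_T^*=\bar R_T^*+\E S_{2T}^-.
\end{equation}
\end{lemma}

\subsection{The heat equation approximations}

Reference \cite{KK} constructs a $C^1$ approximation and a $C^0$ approximation of each value function. We label them by $\ell=1$ and $\ell=0$. They are built from the function $\varphi(y)=|y|-h_\ell(y)$, where
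\[
h_\ell(y)=b_\ell\big(1-e^{-2\eps y^+/\sigma_\ell}\big),\qquad
(\sigma_1,b_1)=\Big(\kappa,\frac\kappa\eps\Big),\qquad
(\sigma_0,b_0)=\Big(2\eps\Big/\log\frac{1+\eps}{1-\eps},\ \frac1\eps\Big).
\]
Their values at the start of a game of length $t$, denoted there by $\bar u(\eps t,0,-t)$ and $u(0,\eps t\mathbf 1,-t)$, are
\[
\bar U_\ell(t)=\eps t-\E\varphi(W_t),\qquad U_\ell(t)=\tfrac12\E|W_{2t}|-\E\varphi(W_t).
\]
We take these formulas as definitions. Since $|y|=y+2y^-$, they can be rewritten as
\begin{equation}
\label{eq:U}
\bar U_\ell(t)=\E h_\ell(W_t)-2m(t),\qquad U_\ell(t)=\bar U_\ell(t)+m(2t).
\end{equation}
Appendix~\ref{app:calculus} verifies the few properties we need.

\begin{lemma}
\label{lem:calculus}
For $t>0$ and $z=z(t)$,
\begin{gather}
m(t)=\sqrt{\kappa t}\,\big(\phi(z)-zQ(z)\big),\qquad
\bar U_1(t)=\frac\kappa\eps\big(1-2Q(z)\big)-2m(t),\label{eq:explicit}\\
\bar U_1'(t)=2\eps Q(z),\qquad -\frac{\eps}{4t}\le\bar U_1''(t)\le0,\qquad
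|m''(t)|\le\frac{t^{-3/2}}{4\sqrt{2\pi}},\label{eq:derivatives}\\
0\le \bar U_0(t)-\bar U_1(t)=U_0(t)-U_1(t)\le\eps.\label{eq:C0C1}
\end{gather}
\end{lemma}

\subsection{Exact regret using a random horizon}

The next lemma, proved in Appendix~\ref{app:race}, is the heart of the argument.

\begin{lemma}
\label{lem:race}
For every $k\ge1$,
\begin{align}
\Prob(W_{\tau_k}<0)&=e_{2k-1}=e_{2k},\label{eq:race1}\\
\E W_{\tau_k}^-&=\E S_{2k}^-.\label{eq:race2}
\end{align}
Consequently, for $k\geq 0$ and $T\geq1$,
\begin{equation}
\label{eq:exact}
\bar R^*_{2k+1}=\eps+\E\bar U_1(\tau_k),\qquad R_T^*=\bar R_T^*+\E m(\tau_T).
\end{equation}
\end{lemma}

\subsection{Asymptotically optimal regret and pseudoregret}

In Appendix~\ref{app:main} we replace the random times in \eqref{eq:exact} by their means. This gives the main result of \cite{KK}, with smaller errors.

\begin{theorem}
\label{thm:main}
For all $\eps\in(0,1)$, $T\ge1$ and $\ell\in\{0,1\}$,
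\[
|\bar R_T^*-\bar U_\ell(T)|\le\frac{3\eps}2,\qquad
|R_T^*-U_\ell(T)|\le\frac{3\eps}2+\frac1{\sqrt{4\pi T}}.
\]
For $\ell=1$, the term $3\eps/2$ can be replaced by $\eps$ in both bounds.
\end{theorem}

Substituting $1-2Q(x)=\erf(x/\sqrt2)$ into \eqref{eq:explicit} and using \eqref{eq:U}, we find
\begin{equation}
\label{eq:scaling}
\bar U_1(T)=\sqrt{\kappa T}\;\bar c\big(z(T)\big),\qquad U_1(T)=\sqrt{\kappa T}\;c\big(z(T)\big),
\end{equation}
where
\[
\bar c(x)=\Big(\frac1x-x\Big)\erf\Big(\frac x{\sqrt2}\Big)-\sqrt{\frac2\pi}\,e^{-x^2/2}+x,\qquad
c(x)=\bar c(x)+\frac{e^{-x^2}}{\sqrt\pi}+x\erf(x)-x.
\]
These are the prefactors of \cite{KK}, where their maxima were computed numerically to be about $.530$ and $.572$, respectively. The scaling regimes are read off in Appendix~\ref{app:regimes}.

\begin{corollary}
\label{cor:regimes}
As $T\to\infty$ in any regime of Table~\ref{tab:summary}, the ratio of $R_T^*$ or $\bar R_T^*$ to the corresponding entry tends to $1$.
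\end{corollary}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|c|c|}
\cline{2-5}
\multicolumn{1}{c|}{}&\emph{Small gap}&\emph{Medium gap}&\emph{Large gap}&\emph{Fixed gap}\\
\multicolumn{1}{c|}{}&$\eps\sqrt T\to0$&$\eps\sqrt T\to\gamma\in(0,\infty)$&$\eps\sqrt T\to\infty,\ \eps\to0$&$\eps$ constant\\ \hline
$R_T^*$&$\sqrt{T/\pi}$&$c(\gamma)\sqrt T$&$1/\eps$&$1/\eps$\\ \hline
$\bar R_T^*$&$\eps T$&$\bar c(\gamma)\sqrt T$&$1/\eps$&$1/\eps$\\ \hline
\end{tabular}
\medskip
\caption{Leading order behavior of the minimax regret and pseudoregret.}
\label{tab:summary}
\end{table}

\section{Relationship to existing results}
\label{sec:existing}

Lemma~\ref{lem:myopic} contains the optimality statement of \cite[Section 3.1]{KK}, and the first three regimes of Table~\ref{tab:summary} are those treated in that reference. The fixed gap is not covered there, because $1/\eps$ does not then dominate an $O(1)$ error.

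The four approximation theorems of \cite[Sections 3.3--3.5]{KK} state that
\begin{align}
|R_T^*-U_1(T)|&=O(1+\delta T),\label{eq:old1}\\
|R_T^*-U_0(T)|&=O\big(1+(1+1/\sigma_0)\sqrt\kappa\big),\label{eq:old2}\\
|\bar R_T^*-\bar U_1(T)|&=O\big(\eps\min\{1+\log(\kappa^2/\eps^2),\log T\}+\delta T\big),\label{eq:old3}\\
|\bar R_T^*-\bar U_0(T)|&=O\big((1+1/\sigma_0)\sqrt\kappa\big).\label{eq:old4}
\end{align}
Here $\delta$ is an explicit positive function of $\eps$, asymptotic to $\eps^2$ as $\eps\to0$ and exponentially large in $1/\kappa$ as $\eps\to1$.\footnote{The expansions in \cite[Appendix D]{KK} discard the third order terms as having mean zero, although the third central moment of a step is $-2\eps\kappa$. Our argument confirms that the stated estimates are nevertheless correct.}

Both errors in Theorem~\ref{thm:main} are less than $2$, so \eqref{eq:old1} and \eqref{eq:old2} follow. The term $\delta T$, which motivated the $C^0$ construction, turns out to be unnecessary. The theorem also gives \eqref{eq:old3} and \eqref{eq:old4}, except in two corners where their right sides are of smaller order than $\eps$. We check these directly.

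The first corner is $T=1$ and $\eps\le1/2$ in \eqref{eq:old3}. Here $\bar R_1^*=\eps$, and \eqref{eq:derivatives} gives
\[
0\le\eps-\bar U_1(1)\le\eps\big(1-2Q(z(1))\big)\le \eps z(1)=O(\eps^2).
\]

The second is $\eps\ge3/4$ in \eqref{eq:old4}. We claim that $\bar R_T^*$ and $\bar U_0(T)$ both equal $1/\eps+O(\sqrt\kappa)$. The former increases with $T$ from $\eps$ to $1/\eps$, and $1/\eps-\eps=\kappa/\eps$. For the latter, put $r=(1-\eps)/(1+\eps)\le\kappa$. Chebyshev's inequality gives $\Prob(W_T<1/2)\le\kappa T/(T/4)^2\le16\kappa$, and \eqref{eq:explicit} gives $m(T)\le(\kappa/\eps)z\phi(z)\le\kappa/(4\eps)$. Hence, by \eqref{eq:U},
\[
0\le\frac1\eps-\bar U_0(T)=\frac1\eps\,\E r^{W_T^+}+2m(T)\le\frac{\sqrt\kappa+17\kappa}{\eps}.
\]
Thus all four theorems are recovered over their full range of parameters.

\section{Conclusion}
\label{sec:conclusion}

The formulas obtained from the heat equation in \cite{KK} determine the minimax regret of the symmetric two-armed Bernoulli bandit exactly once their horizon is randomized. The discretization error therefore reduces to the variance of a gamma variable and a term of size at most $\eps$. The simplification has a price: Lemma~\ref{lem:race} uses the $\pm1$ rewards and the majority form of the optimal player. For other reward laws or other strategies, the PDE method remains the more flexible tool.

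\appendix

\section{Proof of Lemma~\ref{lem:myopic}}
\label{app:myopic}

Fix a strategy $p$. Under $a(1)$, both $g_{1,n}$ and $-g_{2,n}$ are signs of mean $\eps$, independent of $\omega$ and of the earlier rewards, which together determine $I_n$. Hence the votes $X_n$ are independent signs of mean $\eps$, and they are independent of $\omega$. Under $a(2)$ the same holds with mean $-\eps$. The laws $P_1,P_2$ of $(X_1,\dots,X_n)$ in the two models therefore do not depend on $p$, and
\[
\frac{P_1(x)}{P_2(x)}=\Big(\frac{1+\eps}{1-\eps}\Big)^{x_1+\dots+x_n},\qquad x\in\{-1,1\}^n.
\]

The reward observed in a period is determined by the arm and the vote. By induction, $I_{n+1}$ is a function of $\omega$ and $X_1,\dots,X_n$. So the conditional probability $\theta(x)$ that $I_{n+1}=2$, given the votes $x$, is the same in both models, and
\[
\sum_{j=1}^2\Prob_{a(j)}(I_{n+1}\ne j)=\sum_x\big[\theta(x)P_1(x)+(1-\theta(x))P_2(x)\big].
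\]
The myopic player minimizes every term on the right. By symmetry, her probability of picking the risky arm in period $n+1$ is $e_n$ in either model. Each such pick adds $2\eps$ to the pseudoregret, so
\[
\max_j\bar R_T(p,a(j))\ge\frac12\sum_{j=1}^2\bar R_T(p,a(j))\ge2\eps\sum_{n=0}^{T-1}e_n
=\bar R_T(p^m,a(1))=\bar R_T(p^m,a(2)).
\]

Finally, if $i$ is the risky arm, then $\sum_{n=1}^T(g_{j,n}-g_{i,n})$ is a sum of $2T$ independent signs of mean $\eps$. The identity $\max(x,y)=x+(x-y)^-$ thus gives
\[
R_T(p,a(j))=\bar R_T(p,a(j))+\E S_{2T}^-
\]
for all $p$ and $j$. The assertions about the regret follow. \qed

\section{Proof of Lemma~\ref{lem:calculus}}
\label{app:calculus}

The formula for $m$ is the Gaussian integral $\E(z+Z)^-=\phi(z)-zQ(z)$. The density of $W_t$ at $y$, multiplied by $e^{-2\eps y/\kappa}$, equals its density at $-y$. Therefore
\[
\E h_1(W_t)=\frac\kappa\eps\big(\Prob(W_t>0)-\Prob(W_t<0)\big),
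\]
which proves \eqref{eq:explicit}. Differentiating, with $z'=z/(2t)$ and $\eps=z\sqrt{\kappa/t}$, we get
\[
m'=\frac12\sqrt{\frac\kappa t}\,\phi(z)-\eps Q(z),\qquad
m''=\frac{\sqrt\kappa\,(z^2-1)\phi(z)}{4t^{3/2}},\qquad
\bar U_1'=2\eps Q(z),\qquad
\bar U_1''=-\frac{\eps z\phi(z)}t.
\]
Since $z\phi(z)\le\phi(1)<1/4$ and $|z^2-1|\phi(z)\le\phi(0)$, this proves \eqref{eq:derivatives}.

For \eqref{eq:C0C1}, note that $\eps/\sigma_0=\int_0^\eps(1-s^2)^{-1}ds$, so $\kappa\le\sigma_0\le1$. The function $F(x)=1-e^{-x}$ is concave and increasing, with $F(0)=0$ and $F\le1$. With $x=2\eps y^+$, it follows that
\[
\eps h_1(y)=\kappa F(x/\kappa)\le F(x)\le F(x/\sigma_0)=\eps h_0(y)\le F(x/\kappa)\le\eps h_1(y)+\eps^2.
\]
Hence $0\le h_0-h_1\le\eps$, and \eqref{eq:U} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:race}}
\label{app:race}

Let the walk $S$ take its steps at the arrival times of an independent Poisson process of rate $2/\kappa$. Its down steps and its up steps then form independent Poisson processes, with mean waiting times $1+\eps$ and $1-\eps$ respectively. Let $A$ be the time of the $k$th down step and $B$ the time of the $k$th up step. For real $s$,
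\[
\E e^{\mathrm is(A-B)}=\big(1-\mathrm i(1+\eps)s\big)^{-k}\big(1+\mathrm i(1-\eps)s\big)^{-k}
=(1-2\mathrm i\eps s+\kappa s^2)^{-k}
=\E e^{(\mathrm i\eps s-\kappa s^2/2)\tau_k}.
\]
The last expression is $\E e^{\mathrm isW_{\tau_k}}$, so \emph{$W_{\tau_k}$ has the same law as $A-B$}.

\subsection{The sign}
We have $A<B$ exactly when at least $k$ of the first $2k-1$ steps go down. Thus $\Prob(A<B)=e_{2k-1}$. To see that $e_{2k-1}=e_{2k}$, delete one of the first $2k$ steps uniformly at random. The remaining sum has the law of $S_{2k-1}$. It has the sign of $S_{2k}$ if $S_{2k}\ne0$, and it has either sign with probability $1/2$ if $S_{2k}=0$. This proves \eqref{eq:race1}.

\subsection{The negative part}
Condition on the past at the stopping time $\min(A,B)$. If $B<A$, at least $k$ of the first $2k$ steps go up, so $(A-B)^-$ and $S_{2k}^-$ both vanish. If $A<B$, the walk has made $k$ down steps and $k-D$ up steps, for some $D\ge1$. Then $B-A$ is the waiting time for $D$ more up steps, and has conditional mean $(1-\eps)D$. Meanwhile the walk stands at $-D$, with $D$ of its first $2k$ steps still to come. Hence $S_{2k}\le0$, and $S_{2k}^-=-S_{2k}$ also has conditional mean $D-\eps D$. This proves \eqref{eq:race2}.

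\subsection{The exact formulas}
The Poisson probability
\[
\Prob(\tau_{k-1}\le t<\tau_k)=e^{-t/2}\frac{(t/2)^{k-1}}{(k-1)!}
\]
is twice the density of $\tau_k$ at $t$. Since $\bar U_1'(t)=2\eps\,\Prob(W_t<0)$, Fubini's theorem and \eqref{eq:race1} give
\[
\E\big[\bar U_1(\tau_k)-\bar U_1(\tau_{k-1})\big]
=\E\int_{\tau_{k-1}}^{\tau_k}\bar U_1'(t)\,dt
=4\eps\,\Prob(W_{\tau_k}<0)=2\eps(e_{2k-1}+e_{2k}).
\]
We sum over $k$ and use $\bar U_1(0)=0$, $2\eps e_0=\eps$ and \eqref{eq:walk}. This yields the first formula in \eqref{eq:exact}. The second follows from \eqref{eq:walk} and \eqref{eq:race2}, because $\E W_{\tau_T}^-=\E m(\tau_T)$. \qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Suppose that $|f''(t)|\le Lt^{-\alpha}$ for all $t>0$, where $0\le\alpha<2$. For $t,\mu>0$, Taylor's formula and the inequality $(1-s)\mu+st\ge(1-s)\mu$ give
\[
|f(t)-f(\mu)-f'(\mu)(t-\mu)|\le(t-\mu)^2\int_0^1(1-s)\big|f''\big((1-s)\mu+st\big)\big|\,ds
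\le\frac{L(t-\mu)^2}{(2-\alpha)\mu^\alpha}.
\]
Take $t=\tau_k$ and $\mu=2k$, with $k\geq1$. Since $\tau_k$ has mean $\mu$ and variance $2\mu$,
\[
|\E f(\tau_k)-f(2k)|\le\frac{2L}{2-\alpha}(2k)^{1-\alpha}.
\]
By \eqref{eq:derivatives}, this applies to the concave function $\bar U_1$ with $\alpha=1$, and to $m$ with $\alpha=3/2$. Together with Jensen's inequality, it yields
\begin{equation}
\label{eq:remove}
-\frac\eps2\le\E\bar U_1(\tau_k)-\bar U_1(2k)\le0,\qquad
|\E m(\tau_T)-m(2T)|\le\frac1{\sqrt{4\pi T}}.
\end{equation}
The first estimate holds trivially for $k=0$ as well.

Now let $k=\lfloor T/2\rfloor$. By \eqref{eq:exact} and \eqref{eq:walk},
\[
\bar R_T^*-\bar U_1(T)=\big[\E\bar U_1(\tau_k)-\bar U_1(2k)\big]+\eps-
\begin{cases}
\bar U_1(T)-\bar U_1(T-1)&\text{if $T$ is odd,}\\
2\eps e_T&\text{if $T$ is even.}
\end{cases}
\]
In both cases the subtracted quantity lies in $[0,\eps]$, because $0\le\bar U_1'\le\eps$ and, by \eqref{eq:race1}, $e_T\le1/2$. Therefore
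\[
-\frac\eps2\le\bar R_T^*-\bar U_1(T)\le\eps,
\qquad\text{and by \eqref{eq:C0C1}}\qquad
-\frac{3\eps}2\le\bar R_T^*-\bar U_0(T)\le\eps.
\]
This proves the pseudoregret bounds. By \eqref{eq:exact} and \eqref{eq:U},
\[
R_T^*-U_\ell(T)=\big[\bar R_T^*-\bar U_\ell(T)\big]+\big[\E m(\tau_T)-m(2T)\big],
\]
so the regret bounds follow from the second estimate in \eqref{eq:remove}. \qed

\section{Proof of Corollary~\ref{cor:regimes}}
\label{app:regimes}

In the first three regimes $\kappa\to1$, and the errors in Theorem~\ref{thm:main} are of smaller order than the entries of Table~\ref{tab:summary}. It is therefore enough to evaluate $\bar U_1(T)$ and $U_1(T)=\bar U_1(T)+m(2T)$.

For a small gap, $z(t)\to0$ uniformly for $t\le2T$. Then $\bar U_1'=2\eps Q(z)$ gives $\bar U_1(T)\sim\eps T=o(\sqrt T)$, and \eqref{eq:explicit} gives $m(2T)\sim\sqrt{T/\pi}$. For a medium gap, $z(T)\to\gamma$ and we use \eqref{eq:scaling}. For a large gap, $z(T)\to\infty$. Since $0\le\eps m(t)\le z\phi(z)$, both $m(T)$ and $m(2T)$ are $o(1/\eps)$, and \eqref{eq:explicit} gives $\bar U_1(T)\sim U_1(T)\sim1/\eps$.

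For a fixed gap, the same formulas show that $m(t)\to0$ and that $\bar U_1(t)$ increases to $\kappa/\eps$. By \eqref{eq:exact} and monotone convergence, the increasing sequence $\bar R_T^*$ tends to $\eps+\kappa/\eps=1/\eps$. By \eqref{eq:remove}, $R_T^*-\bar R_T^*=\E m(\tau_T)\to0$. \qed

\begin{thebibliography}{MCC98}

\bibitem[Bat83]{bather}
J.~A. Bather, \emph{The minimax risk for the two-armed bandit problem}, Mathematical Learning Models: Theory and Algorithms, Lecture Notes in Statistics 20, Springer, 1983, 1--11.

\bibitem[Car98]{carr}
P.~Carr, \emph{Randomization and the American put}, Review of Financial Studies \textbf{11} (1998), 597--626.

\bibitem[Fel62]{feldman}
D.~Feldman, \emph{Contributions to the ``two-armed bandit'' problem}, Annals of Mathematical Statistics \textbf{33} (1962), 847--856.

\bibitem[Fer67]{ferguson}
T.~S. Ferguson, \emph{Mathematical Statistics: A Decision Theoretic Approach}, Academic Press, 1967.

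\bibitem[FGS23]{FGS}
A.~Fischer, R.~E. Gaunt, and A.~Sarantsev, \emph{The variance-gamma distribution: a review}, arXiv:2303.05615.

\bibitem[KK22]{KK}
V.~A. Kobzar and R.~V. Kohn, \emph{A PDE-based analysis of the symmetric two-armed Bernoulli bandit}, arXiv:2202.05767.

\bibitem[MCC98]{MCC}
D.~B. Madan, P.~P. Carr, and E.~C. Chang, \emph{The variance gamma process and option pricing}, European Finance Review \textbf{2} (1998), 79--105.

\bibitem[Pro01]{proakis}
J.~G. Proakis, \emph{Digital Communications}, 4th ed., McGraw-Hill, 2001.

\end{thebibliography}

\end{document}
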